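# ON THE DISCARDING OF COLUMNS IN TWO-STAGE LINEAR PROGRAMS UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the problem of minimizing

$$F(x)=c'x+E\min\{f'y:\ By=b-Ax,\ y\geq 0\} \tag{1}$$

over a polyhedron $K$ in $n$-dimensional space. The matrices $A$, $B$ and the vectors $c$, $f$ are given, and $b$ is a random vector with finite mean. As in the decomposition procedure of Dantzig and Madansky [5], we assume that the set $\Pi=\{\pi: B'\pi\leq f\}$ of second-stage prices is nonempty and bounded. Expectations are supposed to be computed exactly.

Every measurable choice of prices $\pi(b)\in\Pi$ gives an affine function

$$\ell(x)=c'x+E\pi'(b)(b-Ax)\leq F(x), \tag{2}$$

which we call a *cut*. If the prices are optimal for a particular $x$, equality holds there, and we speak of the cut at $x$. The coefficients of all cuts are uniformly bounded. We write $L$ for a bound on the lengths of their gradients, so that $F$ is convex with Lipschitz constant $L$.

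Given a finite set $S$ of cuts, the *master program* is

$$x\in K,\qquad z\geq \ell(x)\ \text{ for } \ell\in S,\qquad z=\min. \tag{3}$$

The cutting plane procedure of Kelley [10], applied to (1) in [5] and [17], solves (3), adds the cut at the solution, and repeats. Its convergence proof keeps every cut. The decomposition procedure of [5] works with the dual of (3), in which the cuts are generated columns and the inequalities of $K$ are slack columns. It carries only the $n+1$ columns of the current basis. If $b$ has finitely many values, this economy is justified by counting bases. The count grows with the number of values, and it says nothing when $b$ is continuously distributed.

We ask whether a number of columns depending only on $n$ is enough for every distribution of $b$. The answer turns on the treatment of the slack columns, and has three parts.

(i) Suppose that the slack columns compete with the generated column for entry, and that one pivot is made per iteration, with lexicographic treatment of ties. If the optimal set is nonempty and bounded, then $n+1$ columns suffice. From any feasible starting basis, the optimality test is met to within $\epsilon$ after $O(\epsilon^{-n})$ iterations. This is also the exponent in the usual packing bound for Kelley's procedure with nothing discarded (theorem 1).

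(ii) Suppose instead that (3) is solved to optimality at each iteration, and that a cut is discarded once it has been slack for $k$ iterations. For every $k$ this can fail. It fails with three first-stage variables and one uniformly distributed random variable, and with no tie or degeneracy in any master program (theorem 2).

(iii) If $K$ is bounded and (3) is solved lexicographically, there is nevertheless a rule for discarding cuts that always converges and never holds more than $(n+1)(n+2)+1$ of them. The rule uses only the iteration number and the record of which cuts were basic (theorem 3).

The discarding of cuts has a long history. Dantzig's convergence proof for generalized programming [4, chapter 24] retains all columns. Topkis [15] and Zhou, Gupta, and Udell [18] discard slack cuts when the master has a strictly or strongly convex objective, which (3) does not. Eaves and Zangwill [7] permit discarding after sufficient progress, which gives no bound on storage; see also Murphy [12]. The methods of Kiwiel [11], Ruszczyński [13], and Vaidya [16] have bounded storage, but they choose their trial points in other ways. The lack of a reliable rule for Kelley's procedure itself is a recognized defect of that procedure [14, chapter 7]. We know of no earlier rule with the property in (iii), and of no earlier example of failure without ties.

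The procedure in (i) is the exchange method of semi-infinite programming [8], whose classical convergence proof assumes a Haar condition [3]. Carasso [1] studied it in approximation theory with that condition weakened to a nondegeneracy assumption on the successive exchanges. Carasso and Laurent [2] removed such assumptions by using a different algorithm, built on a chain of subproblems of decreasing dimension. The qualitative part of (i) belongs to this line of work. Our contribution there is the bound on the number of iterations, which holds for the ordinary simplex method, with or without degeneracy.

## 2. The exchange procedure

We treat a general linear program with infinitely many constraints. Put $d=n+1\geq2$ and $u=(x,z)$. For an affine function $g$ of $u$, let $|g|$ be the Euclidean length of the vector of its $d+1$ coefficients. Let $\mathcal G$ be a family of such functions on which $|g|$ is bounded, and consider

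$$g(u)\leq 0\ \text{ for } g\in\mathcal G,\qquad z=\min. \tag{4}$$

We assume that (4) has an optimal solution, of value $z^*$, and write $v(u)=\sup_{g\in\mathcal G} g(u)$.

For the two-stage problem, $\mathcal G$ consists of the functions $\ell(x)-z$ and the inequalities of $K$. In that case $v(u)$ is the larger of $F(x)-z$ and the greatest violation of an inequality of $K$.

A *feasible basis* is a set $\mathcal B$ of $d$ members of $\mathcal G$, with linearly independent gradients, whose common zero $(\bar x,\bar z)$ satisfies an identity

$$z-\bar z=-\sum_{g\in\mathcal B}\lambda_g\, g(u),\qquad \lambda_g\geq0 .$$

This is a feasible basis of the dual program, and $(\bar x,\bar z)$ is its vector of prices. Clearly $\bar z\leq z^*$.

The *exchange procedure* starts from a feasible basis $\mathcal B_0$. At time $t$ it has a basis $\mathcal B_t$ with prices $u_t=(x_t,z_t)$. If $v(u_t)\leq0$, then $u_t$ is optimal. Otherwise a member $g_t$ with $g_t(u_t)\geq v(u_t)/2$ enters the basis. The ratio test removes one member, which is forgotten. The point $x_t$ need not lie in $K$.

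Ties in the ratio test are resolved by the lexicographic rule [6]. Over any finite number of pivots, this rule is equivalent to a small perturbation of the objective that makes every $\lambda_g$ positive. Thus $z_t$ never decreases, and along any finite run some linear function $\phi$, the perturbed objective, strictly increases.

The following lemma limits the number of consecutive pivots on substantially violated constraints. It does not involve the number of constraints or the condition of the bases.

LEMMA 1. *Let $u_0,\cdots,u_T$ be the prices at consecutive times of the exchange procedure, and let $0<\delta\leq1$. If*

$$g_t(u_t)\geq\delta\,|g_t|\,|(u_t,1)|,\qquad t=0,\cdots,T-1, \tag{5}$$

*then*

$$T+1\leq 6\,d!\,(d+1)!\,\bigl[\delta^{1-d}+(z_T-z_0)\delta^{-d}\bigr]. \tag{6}$$

PROOF. If a constraint leaves the basis and later returns, we count it as a new member. Regard affine functions of $u$ as linear functions on $R^{d+1}$, and let $w_t$ be the unit vector in the direction of $(u_t,1)$. For an interval $I$ of times, let $C(I)$ be the intersection of the unit ball with the convex cone generated by the $w_t$, $t\in I$.

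Suppose that a set $J$ of $d-k$ members is contained in $\mathcal B_t$ for all $t\in I$. Then $C(I)$ lies in the common null space $H_J$ of these members, which has dimension $k+1$. Let $N(I,J)$ be the number of times $t\in I$ such that every member of $\mathcal B_t\setminus J$ is a $g_s$ with $s\in I$. We show by induction on $k$ that

$$\delta^kN(I,J)\leq k!\,(k+1)!\ \mathrm{vol}_{k+1}\,C(I). \tag{7}$$

If $k=0$, then $J$ determines the prices. Hence $I$ is a single time, and both sides equal one.

Let $k\geq1$. For $s\in I$, put $I_s=\{t\in I: g_s\in\mathcal B_t\}$. We consider only those $s$ for which $I_s$ is nonempty. It is then an interval beginning at $s+1$, and $g_s\notin J$.

For a time $t$ counted by $N(I,J)$, take the least $s$ with $g_s\in\mathcal B_t\setminus J$. Any other member of $\mathcal B_t\setminus J$ is a $g_j$ with $s<j<t$, so that $j\in I_s$. Therefore

$$N(I,J)\leq\sum_s N(I_s,J\cup\{g_s\}). \tag{8}$$

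The set $C(\{s\}\cup I_s)$ contains the pyramid with base $C(I_s)$ and apex $w_s$. The function $g_s$ vanishes on the base, and by (5) the apex is at distance at least $\delta$ from the null space of $g_s$. Hence

$$\delta\ \mathrm{vol}_k\,C(I_s)\leq(k+1)\,\mathrm{vol}_{k+1}\,C(\{s\}\cup I_s). \tag{9}$$

These sets overlap very little. A point of $C(\{s\}\cup I_s)$ that is not on the ray through $w_s$ is a positive multiple of some $(u,1)$ with

$$\phi(u_s)<\phi(u)\leq\phi(u_{\max I_s}).$$

Let $t$ be the unique time for which $\phi(u_{t-1})<\phi(u)\leq\phi(u_t)$. Then $t\in I_s$, and so $g_s\in\mathcal B_t\setminus J$. Now $t$ depends only on the point, and $\mathcal B_t\setminus J$ has $k$ members. Thus, apart from finitely many rays, no point of $C(I)$ lies in more than $k$ of the sets. It follows that

$$\sum_s \mathrm{vol}_{k+1}\,C(\{s\}\cup I_s)\leq k\ \mathrm{vol}_{k+1}\,C(I). \tag{10}$$

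The induction hypothesis, together with (8), (9), and (10), gives (7).

The sets $\mathcal B_t\cap\mathcal B_0$ decrease with $t$, so at most one set $J$ of each size occurs among them. Every time at which $J$ occurs is counted by $N(I,J)$, where $I$ is the initial interval on which $J\subseteq\mathcal B_t$. We may therefore bound $T+1$ by using (7) once for each $k=0,\cdots,d$.

A unit ball of any dimension has volume less than 6. The terms with $k<d$ thus contribute at most $6\,d!\,(d+1)!\,\delta^{1-d}$ in all. For $k=d$, the set $C(I)$ is contained in

$$\{(x,z,\alpha):\ |x|\leq1,\ \ 0\leq\alpha\leq1,\ \ \alpha z_0\leq z\leq\alpha z_T\},$$

whose volume is at most $3(z_T-z_0)$. This proves (6).

We can now prove convergence. The constants implied in the next theorem depend on the program and the starting basis, but not on $\epsilon$.

THEOREM 1. *Let the optimal set of* (4) *be nonempty and bounded. Then the exchange procedure either stops at an optimal solution or has $z_t\to z^*$. For $0<\epsilon\leq1$, it reaches prices with $v(u_t)<\epsilon$ in $O(\epsilon^{-d})$ pivots. If there is a constant $\mu\geq1$ such that*

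$$z^*-z\leq\mu\,v(u)\quad\text{whenever } z\leq z^*, \tag{11}$$

*then $O(\epsilon^{1-d})$ pivots suffice. Condition* (11) *holds for the two-stage problem, for which the bound is therefore $O(\epsilon^{-n})$.*

PROOF. The function $\max\{v(u),z-z^*\}$ is finite and convex, and the set where it is nonpositive is nonempty and bounded. It therefore grows at least linearly with $|u|$. Since $z_t\leq z^*$, it follows that $|(u_t,1)|$ is at most a constant times $1+v(u_t)$ whenever $v(u_t)>0$. Also $|g_t|$ is bounded and $g_t(u_t)\geq v(u_t)/2$. Hence there is a constant $\kappa>0$ with the following property: if $0<\eta\leq1+z^*-z_0$ and $v(u_t)\geq\eta$, then the pivot at time $t$ satisfies (5) with $\delta=\kappa\eta\leq 1$.

Taking $\eta=\epsilon$ in lemma 1 gives the bound $O(\epsilon^{-d})$. If the procedure never stops, then $v(u_t)\to0$ along a subsequence, and this subsequence is bounded. Any of its limit points is feasible for (4) and has $z\leq z^*$. As $z_t$ is nondecreasing, $z_t\to z^*$.

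Now assume (11), and divide the times before $v$ first falls below $\epsilon$ into phases. Phase 0 consists of the times with $z^*-z_t\leq\mu\epsilon$. Phase $i\geq1$ consists of those with

$$2^{i-1}\mu\epsilon<z^*-z_t\leq2^i\mu\epsilon .$$

Each phase is an interval. Put $\eta=2^{i-1}\epsilon$. If phase $i$ is nonempty, then $\eta\leq1+z^*-z_0$. Throughout the phase $v(u_t)\geq\eta$, and $z_t$ varies by at most $2\mu\eta$. By lemma 1 the phase contains $O(\eta^{1-d})$ times. The sum over $i$ is $O(\epsilon^{1-d})$.

Finally, consider the two-stage problem, and let $z\leq z^*$. Then $v(u)\geq0$, since otherwise $x\in K$ and $F(x)<z^*$. By Hoffman's theorem [9], the distance from $x$ to $K$ is at most a constant $H$ times the greatest violation of an inequality of $K$. Thus

$$z^*\leq F(x)+LHv(u)\leq z+(1+LH)v(u),$$

which is (11).

## 3. Failure of convergence

One might expect to do better by solving the master completely before generating another column, so that every trial point lies in $K$. One might also expect it to help if slack cuts were kept for a while.

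Fix an integer $k\geq1$, and consider the following procedure. Begin with the cut at a starting point in $K$. At each iteration, solve (3), add the cut at the solution $x_t$, and discard every cut that has been slack at each of the last $k$ solutions. For $k=1$ only the binding cuts and the new cut are kept. Lemma 1 does not apply, because solving the master may require pivots on constraints that are barely violated.

THEOREM 2. *For every $k\geq1$ there are a program* (1) *and a nonempty open set of starting points with the following properties. Here $n=3$, the set $K$ is a box, and $b$ is an affine function of one uniformly distributed random variable. Every master program has a unique solution, at which exactly four constraints are binding, all with positive multipliers. The function $F$ is differentiable at every trial point. Yet*

$$z_t<0\quad\text{and}\quad F(x_t)\geq\tfrac9{10}\quad\text{for all } t,\qquad\text{whereas}\quad\min_K F=\tfrac12 . \tag{12}$$

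PROOF. In this proof subscripts on $x$ denote coordinates. Put

$$\gamma=4(k+1),\qquad\beta=(2\gamma-3)(\gamma+\tfrac12),$$

and let $K$ be given by $0\leq x_1\leq2$, $0\leq x_2\leq2$, $|x_3|\leq3(k+1)$. For a function $h$ we write $h^*(x_1,x_2,x_3)=h(x_2,x_1,-x_3)$. Define

$$
\begin{aligned}
a&=\gamma-x_3-\tfrac12x_1-(\gamma-1)x_2,\\
h_0&=-x_3-x_1,\\
h_j&=3^j(-x_3-j),\qquad j=1,\cdots,k .
\end{aligned} \tag{13}
$$

Let $\xi$ be uniformly distributed on $[0,\beta]$, and let

$$F(x)=E\max\bigl\{\tfrac12,\ \ x_2+(-a-\xi)^+,\ \ x_1+(-a^*-\xi)^+,\ \ h_0,\cdots,h_k,\ \ h_0^*,\cdots,h_k^*\bigr\}. \tag{14}$$

The maximum in (14) is a maximum of $2k+7$ affine functions of $(x,\xi)$. It is the least $y_0$ for which there are $y_i\geq 0$ with $y_0-y_i$ equal to the $i$th of these functions. Hence (14) has the form (1), with $c=0$ and $\Pi$ a simplex. Also $F^*=F$ and $\min_KF=F(0)=\frac12$.

We first determine the cuts that will occur. Take a point $(0,0,-s)$ with $\frac12<s\leq3(k+1)$. Both $a$ and $a^*$ are positive there, the $h_j^*$ are negative, and $h_0=s>\frac12$. Moreover $h_j-h_{j-1}$ has the sign of $s-j-\frac12$. Therefore $F$ coincides near this point with

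$$h_k\ \text{ if } s>k+\tfrac12,\qquad\qquad h_{j-1}\ \text{ if } |s-j|<\tfrac12,\quad 1\leq j\leq k. \tag{15}$$

At the point $(0,1,1)$ we have $a=0$. The second entry of (14) equals one there for every $\xi$, and all the others are at most $\frac12$. Near this point, therefore, $F=x_2+[(-a)^+]^2/(2\beta)$. At a nearby point where $a=-\beta\sigma<0$, the cut is

$$
\begin{aligned}
r_\sigma&=x_2-\sigma a-\tfrac12\beta\sigma^2\\
&=\tfrac12\sigma x_1+[1+(\gamma-1)\sigma]x_2+\sigma(x_3-\gamma)-\tfrac12\beta\sigma^2 .
\end{aligned} \tag{16}
$$

By symmetry, at a point near $(1,0,-1)$ where $a^*=-\beta\sigma<0$, the cut is $r_\sigma^*$.

We say that the master is *in state $\sigma$* if it consists of $r_\sigma$, possibly one cut $r_\tau^*$ with $\frac14\leq\sigma/\tau\leq\frac12$, and possibly some of the $h_j^*$. Any starting point sufficiently near $(0,1,1)$ with $a<0$ gives such a state, with $\sigma$ as small as we please. We follow the next $k+2$ iterations. The constants in the $O$ terms depend only on $k$.

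*The first iteration.* Both $r_\sigma$ and $r_\tau^*$ are strictly increasing in $x_1$ and $x_2$. The former increases with $x_3$, and the latter decreases. Ignore the $h_j^*$ for the moment. The unique solution then has $x_1=x_2=0$. If $r_\tau^*$ is absent, it has $x_3=-3(k+1)$. If $r_\tau^*$ is present, the two cuts are equal at the solution, and

$$x_3=-\gamma\,\frac{\tau-\sigma}{\tau+\sigma}-\tfrac12\beta(\tau-\sigma). \tag{17}$$

The fraction lies between $\frac13$ and $\frac35$, so that $-3(k+1)<x_3<-(k+1)$ for small $\sigma$. In either case $z=O(\sigma)$, and the $h_j^*$ are indeed slack. By (15) the new cut is $h_k$.

*The next $k$ iterations.* Suppose that $h_j$ has just been added, where $k\geq j\geq1$. The two cuts $r_\sigma$ and $h_j$ alone have a unique solution on $K$. Both are binding there, and

$$x_1=x_2=0,\qquad x_3=-j+O(\sigma),\qquad z=O(\sigma).$$

This point is to the right of (17), so $r_\tau^*$ is slack. So are the $h_i^*$, and the $h_i$ with $i>j$. The point therefore solves the whole master, and by (15) the new cut is $h_{j-1}$. After these $k$ iterations, every starred cut has been slack $k$ times in succession and has been discarded.

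*The last iteration.* The master now contains $r_\sigma$, $h_1$, $h_0$, and possibly some $h_i$ with $i\geq2$. We have

$$r_\sigma+\tfrac12\sigma h_0+\tfrac16\sigma h_1=[1+(\gamma-1)\sigma]x_2+\text{constant}. \tag{18}$$

Consider the point at which $x_2=0$ and these three cuts have a common value $z=-\zeta$. It is given by

$$x=(1+\tfrac23\zeta,\ 0,\ -1+\tfrac13\zeta),\qquad \zeta=\sigma(\gamma+\tfrac12-\tfrac23\zeta)+\tfrac12\beta\sigma^2 . \tag{19}$$

Thus $\zeta=(\gamma+\frac12)\sigma\,[1+O(\sigma)]$. The point lies in $K$, and the $h_i$ with $i\geq2$ are slack there. By (18) it is the unique solution of the master.

This point is near $(1,0,-1)$, and at it $a^*=-(2\gamma-3)\zeta/3$. The new cut is therefore $r^*_{\sigma'}$, where

$$\sigma'=\frac{(2\gamma-3)\zeta}{3\beta}=\frac\sigma3\,[1+O(\sigma)]. \tag{20}$$

For small $\sigma$ we have $\frac14\leq\sigma'/\sigma\leq\frac12$. The master now consists of $r_{\sigma'}^*$, $r_\sigma$, and some of the $h_j$. This is the reflection of a master in state $\sigma'$. Since $\sigma'<\sigma$, the argument repeats forever.

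At each of these iterations exactly four constraints were binding, all with positive multipliers. One of them was $r_\sigma$, with $x_2=0$ and $a>0$, so that $z<0$ by (16). At each trial point $F$ was differentiable and at least $1-O(\sigma)$. This proves (12).

## 4. A rule for discarding cuts

We now show that the completely solved master can also be operated with bounded storage. Let $K$ be nonempty and bounded, and given by $m_0$ inequalities. As the solution $u_t=(x_t,z_t)$ of the master we take the feasible point that is lexicographically least, comparing first $z$ and then the coordinates of $x$. Some set of at most $d=n+1$ cuts has, together with $K$, the same lexicographic solution. Choose such a set, and call its members the *basic cuts of time $t$*.

Fix integers $r>d$ and $M\geq rd+1$. The computation is divided into cycles, with parameters $p=2,4,8,\cdots$. The cycle with parameter $p$ has $p^r$ iterations, numbered from zero, and it starts with the master left by the preceding cycle. The first cycle starts with any one cut.

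After iteration $t$ of a cycle, add the cut at $x_t$, and *keep the basic cuts of the $r$ times*

$$p^i\lfloor t/p^i\rfloor,\qquad i=0,\cdots,r-1. \tag{21}$$

Other cuts may be kept or discarded at will, provided that the master never holds more than $M$.

The times (21) are found by writing $t$ in base $p$ and replacing its last $i$ digits by zeros. Each of them is either $t$ itself or one of the corresponding times for $t-1$. Thus no discarded cut ever has to be recovered.

To analyze the rule, put

$$\Gamma=(m_0+M+1)^d,\qquad\theta=2d\Gamma/p .$$

A *block of order $i$* is a set of $p^i$ consecutive times of the cycle, beginning at a multiple of $p^i$. For an affine function $s$, let $\omega(s,I)$ be the difference between the greatest and least values of $s(u_t)$ for $t\in I$.

LEMMA 2. *Suppose that $\theta\leq1$ and that $F(x_t)-z_t\geq\epsilon>0$ throughout a cycle. Let $I$ be a block of order $i+1$, where $0\leq i<r$. Then there are a block $I'\subset I$ of order $i$ and a cut $\ell$ whose slack $s(u)=z-\ell(x)$ satisfies*

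$$\omega(s,I)\geq\epsilon,\qquad\omega(s,I')\leq\theta\,\omega(s,I). \tag{22}$$

PROOF. The cycle is finite. Hence there is a linear function $\phi$, a small lexicographic perturbation of $z$, such that each $u_t$ is the unique minimizer of $\phi$ subject to $K$ and the basic cuts of time $t$. The point $u_{t+1}$ satisfies these constraints and differs from $u_t$, so $\phi(u_t)$ strictly increases. By duality there is, for each $t$, an identity

$$\phi(u)-\phi(u_t)=\sum_j\lambda_js_j(u),\qquad\lambda_j>0, \tag{23}$$

with at most $d$ terms. Each $s_j$ is the slack of an inequality of $K$ or of a basic cut of time $t$, and it vanishes at $u_t$.

Call a constraint *old* if it belongs to $K$ or to the master at the first time of $I$, and *new* otherwise. There are at most $m_0+M$ old constraints. The *type* of a time $t$ is the set of old constraints appearing in (23). There are at most $\Gamma$ types.

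The block $I$ consists of $p$ blocks of order $i$. Among their first times we can therefore find $t_0<\cdots<t_e$ of a common type, with

$$e\geq\frac p\Gamma-1\geq\frac p{2\Gamma}=\frac d\theta .$$

Let $R=\phi(u_{t_e})-\phi(u_{t_0})>0$. Choose $\nu<e$ such that $\phi$ increases by at most $R/e$ from time $t_\nu$ to time $t_{\nu+1}$. Let $I'$ be the block of order $i$ that begins at $t_\nu$. From now on we use (23) with $t=t_\nu$.

Because the types agree, the old slacks in this identity vanish at both $u_{t_0}$ and $u_{t_e}$. Subtracting its values at these two points gives

$$R=\sum_{j\text{ new}}\lambda_j\,[s_j(u_{t_e})-s_j(u_{t_0})]\leq\sum_{j\text{ new}}\lambda_j\,\omega(s_j,I).$$

Hence some new cut, with slack $s$ and multiplier $\lambda$, satisfies

$$\lambda\,\omega(s,I)\geq R/d. \tag{24}$$

This cut was generated at a time in $I$, and its slack was then at most $-\epsilon$. Its slack is zero at time $t_\nu$. Therefore $\omega(s,I)\geq\epsilon$.

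By (21), the basic cuts of time $t_\nu$ remain in the master throughout $I'$. For $t\in I'$, every term of the identity is thus nonnegative at $u_t$, and

$$0\leq\lambda s(u_t)\leq\phi(u_t)-\phi(u_{t_\nu})\leq R/e .$$

With (24) this gives $\omega(s,I')\leq(d/e)\,\omega(s,I)\leq\theta\,\omega(s,I)$.

The lemma says that, in passing to a suitable smaller block, the set of trial points is flattened in a direction in which it had been thick. This cannot be repeated many times.

THEOREM 3. *Let $K$ be nonempty and bounded, and let the master programs be solved lexicographically and maintained by rule* (21). *Then $z_t$ and the least value of $F$ found up to time $t$ both converge to $\min_KF$. An iteration with $F(x_t)-z_t<\epsilon$ occurs among the first*

$$O\bigl(\epsilon^{-dr/(r-d)}\bigr) \tag{25}$$

*iterations, where the implied constant does not depend on $\epsilon\leq1$. In particular, $(n+1)(n+2)+1$ cuts suffice for convergence, and $2(n+1)^2+1$ cuts suffice for the bound $O(\epsilon^{-2(n+1)})$.*

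PROOF. The values $z_t$ never decrease and never exceed $\min_KF$. Hence all the points $u_t$ lie in a set of some finite diameter $D$. The slack of any cut has a gradient of length at most $\Lambda=(1+L^2)^{1/2}$.

Consider a cycle that satisfies the hypotheses of lemma 2, and put $\rho=\theta\epsilon/\Lambda$. By (22) we have $\epsilon\leq\Lambda D$, and so $\rho\leq D$. For a block $I$, let $V(I)$ be the set of points within distance $\rho$ of the convex hull of $\{u_t:t\in I\}$.

Take $I$, $I'$, and $s$ as in lemma 2. Then $V(I')\subseteq V(I)$. The function $s$ varies by at least $\omega(s,I)$ on $V(I)$. On $V(I')$ it varies by at most

$$\theta\,\omega(s,I)+2\rho\Lambda\leq3\theta\,\omega(s,I).$$

Suppose that a convex body in $R^d$ has width $w$ in some direction, and that its largest section perpendicular to this direction has area $\alpha$. The body contains two pyramids on that section, so its volume is at least $w\alpha/d$. Its intersection with a slab of width $3\theta w$ in the same direction has volume at most $3\theta w\alpha$. Consequently

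$$\mathrm{vol}\,V(I')\leq3d\theta\ \mathrm{vol}\,V(I). \tag{26}$$

Begin with the whole cycle, which is a block of order $r$, and apply (26) $r$ times. The first set lies in a ball of radius $2D$, and the last is a ball of radius $\rho$. Thus

$$(\theta\epsilon/\Lambda)^d\leq(3d\theta)^r(2D)^d. \tag{27}$$

Since $\theta=2d\Gamma/p$ and $r>d$, this forces $p=O(\epsilon^{-d/(r-d)})$.

Every cycle with a larger parameter, and with $p\geq2d\Gamma$, therefore contains an iteration with $F(x_t)-z_t<\epsilon$. The cycles up to and including the one with parameter $p$ contain fewer than $2p^r$ iterations, which gives (25). Convergence follows from $z_t\leq\min_KF\leq F(x_t)$. The last two assertions are the cases $r=d+1$ and $r=2d$, with $M=rd+1$.

## 5. Discussion

Keeping more constraints is not always safer than keeping fewer. The exchange procedure forgets everything outside the basis, including the inequalities of $K$, and it converges. Kelley's procedure forgets nothing, and it converges. The procedures of section 3 lie between the two, and they can fail. The proof of lemma 1 rests on the fact that every constraint in the basis was substantially violated when it entered and has been binding ever since.

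The example has a counterpart with finitely many scenarios. Divide $[0,\beta]$ at the first $N-1$ values of $\beta\sigma$ that occur, and replace $\xi$ by its conditional mean on each of the $N$ intervals. The first $N-1$ cuts of the form (16) or its reflection are unchanged. Hence the lower bound stays negative for at least $(N-1)(k+2)$ iterations, although the optimal value is $\frac12$. By contrast, the constant in (25) depends only on $n$, $r$, $M$, $m_0$, $L$, and $D$, and not on the number of scenarios.

Theorem 3 uses only that $F$ is convex and that its cuts have bounded gradients. Theorem 1 applies to any program of the form (4) with a nonempty bounded optimal set. This includes generalized programming in the sense of [4] with all nonbasic columns dropped, provided that the columns range over a bounded set and the optimal prices form a nonempty bounded set.

Our constants grow very rapidly with $n$, and we do not suggest that these procedures compete in speed with those of [11], [13], or [16]. We have not shown that the exponents are best possible. It also remains open whether a number of cuts proportional to $n$, rather than to $n^2$, is enough when the master is solved completely.
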